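# Correcting the Average-Degree Bound for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network divides its input space $\mathbb R^d$ into a complex of polyhedral cells. The main theorem of Gaines and Bi (2026) states that, for almost every network, the $k$-dimensional cells have at most $2k$ faces on average, so that the average region has at most $2d$ neighbors. We show that this statement is false, and therefore has no proof at full strength. A network with three inputs and thirteen hidden neurons has 386 regions and 1165 adjacent pairs, which gives an average degree above 6, and these counts hold on an open set of parameters. The bound fails for every $d\ge3$ and $2\le k\le d$, and it holds in all other cases. For $d\ge 3$, the average degree can even grow linearly with depth. We then give a short proof of a corrected theorem: for every architecture, all weights, and every $k$, the bound $2k$ holds when the average also runs over the sign flips of the neurons.

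## 1 Introduction

The function computed by a ReLU network is affine on each of finitely many polyhedral regions. The number of these regions has been studied both in the worst case (Montúfar et al., 2014) and at random initialization (Hanin & Rolnick, 2019). Their arrangement is recorded by the **connectivity graph**, which joins two regions when they share a face. With one hidden layer, the regions come from a hyperplane arrangement, and the average degree of this graph is at most $2d$ (Fukuda et al., 1991).

Gaines and Bi (2026, Theorems 3.1 and 3.4) state the following extension to arbitrary depth.

> **Claim.** Fix a fully-connected architecture with input dimension $d$. For all generic, supertransversal parameters and all $1\le k\le d$, the $k$-cells of the network have at most $2k$ faces on average.

Our aim was a simpler proof of this Claim. That aim cannot be met, because the Claim is false. We instead determine the pairs $(k,d)$ for which it holds and prove a replacement that is valid for all of them. Appendix A discusses earlier work and the sources of the ideas used here. The results are as follows.

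**Counterexamples.** For each $d\ge3$, on nonempty open sets of parameters:

1. Networks with two hidden layers violate the Claim for all $2\le k\le d$ at once.
2. Networks with $\ell$ hidden layers of width 4 have average degree at least $\ell/8$.

**Valid Bounds.** With no assumption on the parameters:

1. The bound $2k$ holds when the $k$-cells of all sign flips of a network are counted together.
2. It holds for an individual network if $k=1$, if $d\le2$, or if there is only one hidden layer.

## 2 Preliminaries

**Sign Sequences:** Write $\rho(t)=\max(t,0)$. Let $f$ be a fully-connected ReLU network on $\mathbb R^d$ with hidden neurons $1,\dots,n$, numbered layer by layer. Let $z_i(x)$ be the preactivation of neuron $i$. The sign sequence of $x$ is $\mathcal S(x)=(\operatorname{sgn}z_i(x))_{i\le n}$. The zero set of $z_i$ is the *bent hyperplane* of neuron $i$. The output layer plays no role.

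**Masks:** For a set $A$ of neurons, replace $\rho$ by the identity at the neurons in $A$ and by zero at all others. The resulting preactivations $z_i^A$ are affine on $\mathbb R^d$. If $s\in\{-1,0,1\}^n$ and $A=\{i:s_i=1\}$, then

$$
\mathcal S(x)=s\quad\Longleftrightarrow\quad \operatorname{sgn}z_i^A(x)=s_i\ \text{ for all }i. \tag{1}
$$

Indeed, either condition gives $z_i(x)=z_i^A(x)$ by induction on $i$.

**Polyhedral Complex:** A *cell* is a nonempty set $\{x:\mathcal S(x)=s\}$. By (1), it is a relatively open convex polyhedron. The closures of the cells form the canonical polyhedral complex $\mathcal C=\mathcal C(f)$ (Grigsby & Lindsey, 2022). It can be built one neuron at a time, since $z_i$ is affine on each cell determined by the earlier neurons.

A $k$-cell is a cell of dimension $k$, and a *region* is a $d$-cell. As in Gaines and Bi, the *faces* of a $k$-cell are the facets of its closure. Let $N_k(\mathcal C)$ be the number of $k$-cells, and let $F_k(\mathcal C)$ be the sum of their numbers of faces. The Claim says that

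$$
F_k(\mathcal C)\le 2k\,N_k(\mathcal C). \tag{2}
$$

Every $(d-1)$-cell separates two regions, so the average degree of the connectivity graph is $F_d/N_d=2N_{d-1}/N_d$.

**Genericity:** Genericity and supertransversality hold outside a set of parameters of measure zero (Grigsby & Lindsey, 2022; Masden, 2025). This is all we need to know about them: a nonempty open set on which (2) fails refutes the Claim. Hyperplanes in $\mathbb R^d$ are in *general position* if any $r\le d$ of them have independent normals and no $d+1$ share a point. This condition is open and dense.

## 3 Theoretical Results on Network Geometry

We begin with the counterexamples and then turn to the bounds that remain valid. This section gives the main construction and outlines the arguments. Complete proofs are in Appendix B.

**Theorem 3.1 [Counterexample].** *For every $d\ge3$, there is an architecture with two hidden layers and a nonempty open set of parameters on which $F_k>2kN_k$ for all $2\le k\le d$. For $k=d=3$, hidden widths $9$ and $4$ suffice, with $N_3=386$ and $N_2=1165$.*

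We first describe the case $d=3$. The function

$$
\psi(t)=3\rho(t+1)-2\rho(t)+2\rho(1-t)-4
$$

is shaped like a W. It takes the values $0,1,0$ at $t=-1,0,1$. Its range is $(0,1)$ on each of the two open segments between these points, and $(0,\infty)$ on each of the two outer rays. Thus

$$
g(x)=\psi(x_1)+\psi(x_2)+\psi(x_3)
$$

is an affine combination of the outputs of nine first-layer neurons. Their planes form a grid with $4\times4\times4$ regions. Give the second layer $M$ neurons with preactivations $g-t_j$, where $1<t_1<\dots<t_M<2$.

Call a grid cell *cut* if the range of $g$ on it contains $(1,2)$, and let $c_r$ be the number of cut $r$-cells. The range on a cell is the sum of three ranges of $\psi$, so these numbers are easy to find.

- On a 3-cell, the range contains $(0,3)$. Hence $c_3=64$.
- On a 2-cell, the range contains $(0,2)$ or $(1,3)$. Hence $c_2=9\cdot16=144$.
- There are nine grid lines in each direction. The two fixed coordinates contribute $0$ to $g$ on four of them, $1$ on four, and $2$ on one. Such lines contain $2$, $4$, and $0$ cut 1-cells, respectively. Hence $c_1=3(8+16)=72$.

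Each second-layer neuron therefore adds 64 regions and $64+144=208$ two-dimensional cells. **Since $208>3\cdot64$, enough such neurons push the average degree above 6.**

For $d>3$, fix an integer $m\ge1$. For each $i>3$, add the first-layer neurons $\rho(-x_i),\rho(x_i-1),\dots,\rho(x_i-m)$, and put

$$
g(x)=\sum_{i\le3}\psi(x_i)+\sum_{i>3}\bigl(\rho(-x_i)+\rho(x_i-m)\bigr). \tag{3}
$$

Define the second layer, the cut cells, and $c_r$ as before. Note that $c_0=c_{d+1}=0$.

These networks are not generic, since their grids contain parallel hyperplanes. However, the level sets of $g$ are bounded, so they miss the distant intersections that a small perturbation creates.

**Lemma 3.2.** *Fix $d,m,M$ and $t_1,\dots,t_M$. Consider any sufficiently small perturbation of all weights and biases that puts the first-layer hyperplanes in general position. If $\mathcal H$ is the complex of its first layer and $\mathcal C$ is its full complex, then*

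$$
N_k(\mathcal C)=N_k(\mathcal H)+M(c_k+c_{k+1})\qquad(0\le k\le d), \tag{4}
$$

$$
F_k(\mathcal C)=2(d-k+1)\,N_{k-1}(\mathcal C)\qquad(1\le k\le d). \tag{5}
$$

In general position, $q$ hyperplanes divide $\mathbb R^r$ into $\sum_{i\le r}\binom qi$ regions (Buck, 1943). Nine planes in $\mathbb R^3$ thus have $1+9+36+84=130$ regions and $9(1+8+28)=333$ two-dimensional cells. Taking $M=4$ gives

$$
N_3=130+4\cdot64=386,\qquad N_2=333+4\cdot208=1165,
$$

$$
\frac{2N_2}{N_3}=\frac{2330}{386}=6+\frac{7}{193}. \tag{6}
$$

This example also locates the error in the original proof. The last step of that proof applies the induction hypothesis to a bent hyperplane $h$, which for $d=3$ asserts $N_1(h)\le2N_2(h)$. Our $h=\{g=t_1\}$ has $N_1(h)=144$ and $N_2(h)=64$.

The induction cannot be continued inside $h$, because deleting earlier neurons merges its cells into nonconvex pieces, and removing a wall then need not reduce the number of pieces. For instance, the plane $x_1=0$ meets $h$ in four closed curves but divides it into only two pieces.

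### 3.1 Asymptotic Behavior

The Claim cannot be repaired by replacing $2d$ with a larger function of $d$.

**Theorem 3.3.** *For all $d\ge3$ and $\ell\ge1$, there is a nonempty open set of networks on $\mathbb R^d$ with $\ell$ hidden layers of width $4$ whose connectivity graphs have average degree at least $\ell/8$.*

In each layer, one neuron folds the space and three neurons carry the coordinates forward. The folds realize all $\ell2^{\ell-1}$ edges of an $\ell$-dimensional hypercube in the connectivity graph. The carriers after the first layer are always active, so there are at most $2^{\ell+3}$ regions.

### 3.2 Bounds on the Average Number of Faces

For $\sigma\in\{-1,1\}^n$, the *sign flip* $f^\sigma$ is obtained by multiplying the incoming weights, the bias, and the outgoing weights of each neuron $i$ by $\sigma_i$. In particular, a weight between hidden neurons $i$ and $j$ is multiplied by $\sigma_i\sigma_j$. The result is a ReLU network with the same architecture as $f$.

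**Theorem 3.4 [Upper Bound].** *For every ReLU network $f$ on $\mathbb R^d$ and every $1\le k\le d$,*

$$
\sum_{\sigma}F_k(\mathcal C(f^\sigma))\ \le\ 2k\sum_{\sigma}N_k(\mathcal C(f^\sigma)).
$$

*Consequently, $\mathbb E F_k\le2k\,\mathbb E N_k$ for every parameter distribution that is invariant under sign flips. This includes independent weights and biases that are symmetric about zero.*

The proof fixes a sign sequence and lets $\sigma$ vary. The cells with that sequence come from different networks, but together they are exactly the regions of one ordinary hyperplane arrangement. No induction on bent hyperplanes is needed. The only other ingredient is the classical bound, which we also reprove.

**Lemma 3.5 (Fukuda et al., 1991).** *The regions of a finite hyperplane arrangement in a $k$-dimensional affine space have at most $2k$ faces on average.*

Together with Theorem 3.1, the next statement settles the Claim for every pair $(k,d)$.

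**Theorem 3.6.** *Inequality (2) holds for an individual network if $k=1$, if $d\le2$, or if the network has one hidden layer.*

## 4 Discussion and Future Work

The bound $2k$ survives at every depth as a statement about sign-symmetric families of networks. For an individual network with at least three inputs, it can fail as soon as there is a second hidden layer. Our counterexamples do not contradict the measurements of Gaines and Bi, and we have not addressed their lower bound on degrees or their bounds on diameter.

Theorem 3.4 has two limitations. It bounds a ratio of expectations, which need not equal the expected ratio. It also need not apply after training, which can destroy the symmetry. We leave open how likely a random or trained network is to violate (2), and whether the average degree is bounded in terms of input dimension and depth alone.

# Appendix

## A Detailed Related Work

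The bound for hyperplane arrangements is due to Fukuda et al. (1991). Our proof of Lemma 3.5 is the standard deletion and restriction argument that Gaines and Bi also use, confined to flat hyperplanes, where it is valid. The cases in Theorem 3.6 are not new and are included to complete the classification. In particular, Fan et al. (2023) give the planar bound for large networks on a box.

Fan et al. also propose raising the average number of faces by slicing a cone with many second-layer neurons. This is the closest precedent we know for Theorem 3.1, which also uses repeated slicing. Their count is taken as weights tend to infinity, and it discards the pieces cut off outside the cone. At finite weights those pieces are still cells. Lemma 3.2 counts every cell on an open set of finite weights.

Theorem 3.3 combines the folding of Montúfar et al. (2014) with the deformed cubes of Joswig and Ziegler (2000), who constructed 4-polytopes with the graph of a hypercube of arbitrarily large dimension. See also Sanyal and Ziegler (2010). Our recursion is modeled on those constructions but uses none of their results. Balakin et al. (2025) have already connected neighborly cubical polytopes with maxout networks.

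The symmetrization in Theorem 3.4 follows Wendel (1962), who turned an average over signs into a count of regions of an arrangement. At a single input, sign symmetry is known to relate random ReLU networks to randomly masked linear networks (Hanin & Nica, 2020; Bahri et al., 2023, Section 5.3). We apply that idea to whole cells.

## B Proofs of Theoretical Results

### Proof of Lemma 3.2

On each grid cell, the range of $g$ is either a single integer or an open interval whose endpoints are integers or $+\infty$. Hence a grid cell meets $\{g=t_j\}$ exactly when it is cut, and then $g-t_j$ takes both signs on it.

Let $g_j$ be the perturbed preactivation of the $j$th second-layer neuron. Since $\rho$ is Lipschitz,

$$
|g_j(x)-(g(x)-t_j)|\le\eta\,(1+\|x\|_1),
$$

where $\eta\to0$ with the size of the perturbation. By (3), $g(x)\ge\|x\|_1-K$ for a constant $K$. For small perturbations, all zeros of the $g_j$ therefore lie in one fixed ball. On that ball, $g_j-g_{j'}$ is uniformly close to $t_{j'}-t_j$, so the $M$ zero sets are pairwise disjoint.

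We compare cells of the grid and cells of $\mathcal H$ through their first-layer sign sequences.

**Cut cells persist.** Let $s$ be the sequence of a cut grid cell. Choose points $p,q$ in it with $g(p)<t_1$ and $g(q)>t_M$. The hyperplanes containing the cell have independent normals. Their perturbations therefore meet in a flat of the same dimension, which contains points $p',q'$ close to $p,q$. Strict inequalities persist, so $p'$ and $q'$ have sequence $s$, and $g_j(p')<0<g_j(q')$ for all $j$. Thus $s$ labels a cell of $\mathcal H$ of the same dimension on which every $g_j$ takes both signs.

**No other cell meets a zero set.** Suppose this fails for a sequence of perturbations tending to zero. After passing to a subsequence, there are a fixed $j$ and zeros $x_\nu\to x$ of the perturbed functions $g_j$, all with the same first-layer sequence $s$, where $s$ does not label a cut grid cell.

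By continuity, $g(x)=t_j$, and $s$ agrees with the unperturbed sequence of $x$ wherever the latter is nonzero. The grid hyperplanes through $x$ have independent normals, so every choice of signs for them occurs arbitrarily near $x$. Hence $s$ labels a grid cell $c$ with $x\in\overline c$. The grid cell containing $x$ is cut and lies in $\overline c$. So $g-t_j$ takes both signs on $\overline c$, and therefore on $c$. This makes $c$ cut, a contradiction.

**Counting cells.** Each of the $c_r$ persisting $r$-cells is crossed by $M$ pairwise disjoint hyperplane sections. It is divided into $M+1$ cells of dimension $r$ and $M$ cells of dimension $r-1$. All other cells of $\mathcal H$ stay whole. This proves (4).

**Counting faces.** By general position, an $r$-cell of $\mathcal H$ is a face of exactly $2(d-r)$ cells. A $(k-1)$-cell $e$ of $\mathcal C$ is of one of two kinds.

- It is all or a piece of a $(k-1)$-cell of $\mathcal H$, and no $g_j$ vanishes on it. The two complexes agree near a point of $e$, so $e$ is a face of $2(d-k+1)$ cells.
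- It is the section of a $k$-cell $c$ of $\mathcal H$ by exactly one set $\{g_j=0\}$. Then it is a face of the two adjacent pieces of $c$, and of the sections by $\{g_j=0\}$ of the $2(d-k)$ cells that have $c$ as a face. The total is again $2(d-k+1)$.

Summing over $e$ proves (5). $\square$

### Proof of Theorem 3.1

The perturbations in Lemma 3.2 include a nonempty open set of parameters. The assertion about widths 9 and 4 is therefore (6).

For the general assertion, put $\Delta_k=c_k+c_{k+1}$ and let $n_1$ be the width of the first layer. Since $N_k(\mathcal H)\le3^{n_1}$, equations (4) and (5) give

$$
\tfrac12\bigl(F_k(\mathcal C)-2kN_k(\mathcal C)\bigr)\ \ge\ M\bigl[(d-k+1)\Delta_{k-1}-k\Delta_k\bigr]-d\,3^{n_1}. \tag{7}
$$

Neither the bracket nor $n_1$ depends on $M$. It suffices to make the bracket positive for all $2\le k\le d$.

The second sum in (3) vanishes on $\mathbb R^3\times[0,m]^{d-3}$. The cut cells in this set are therefore the products of a cut cell of the three-dimensional example with any grid cell of $[0,m]^{d-3}$. Only $O(m^{d-4})$ grid cells lie outside this set. For fixed $d$ we obtain, coefficient by coefficient,

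$$
\sum_r c_ry^r=m^{d-3}(1+y)^{d-3}\,(72y+144y^2+64y^3)+O(m^{d-4}),
$$

with no error term when $d=3$. Multiply by $(1+y)/y$ and use $72+144y+64y^2=72(1+y)^2-8y^2$. This gives

$$
\Delta_k=m^{d-3}\left[72\binom dk-8\binom{d-2}{k-2}\right]+O(m^{d-4}),
$$

where a binomial coefficient with negative lower index is zero. The identities

$$
(d-k+1)\binom d{k-1}=k\binom dk,\qquad (d-k+1)\binom{d-2}{k-3}=(k-2)\binom{d-2}{k-2}
$$

now yield

$$
(d-k+1)\Delta_{k-1}-k\Delta_k=16\binom{d-2}{k-2}m^{d-3}+O(m^{d-4}).
$$

Choose $m$ so that this is positive for all $2\le k\le d$. Next choose $M$ so that the right side of (7) is positive for all these $k$. Finally, take the open set supplied by Lemma 3.2. $\square$

### Proof of Theorem 3.3

Write $u,v,w$ for the first three input coordinates. The others receive weight zero before perturbation. Put $\varepsilon=1/(8\ell^2)$ and $\zeta_1=w$. For $1\le j\le\ell$, define

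$$
a_j=v-2ju+j^2,\qquad \zeta_{j+1}=\frac{|\zeta_j|-a_j}{\varepsilon}.
$$

**Every hypercube edge occurs.** Fix $i\le\ell$ and signs $s_j\in\{-1,1\}$ for the other indices $j\le\ell$. Set $s_i=1$. For $\tau\in[-\frac12,\frac12]$, take $(u,v)=(i,i^2+\tau)$. Then $a_j=(i-j)^2+\tau$ and $|a_j|\le\ell^2$. Define numbers $y_j$ backwards by

$$
y_{\ell+1}=0,\qquad y_j=s_j(a_j+\varepsilon y_{j+1}).
$$

Downward induction gives $|y_j|\le2\ell^2$, so $|\varepsilon y_{j+1}|\le\frac14$. For $j\ne i$, it follows that $s_jy_j\ge1-\frac12-\frac14>0$.

The number $y_i=\tau+\varepsilon y_{i+1}$ depends continuously on $\tau$. It is negative at $\tau=-\frac12$ and positive at $\tau=\frac12$, so we can choose $\tau$ with $y_i=0$. Then $|y_j|=a_j+\varepsilon y_{j+1}$ for every $j\le\ell$. At the input $(u,v,y_1)$ we therefore have $\zeta_j=y_j$ for every $j$.

Near this input, $\zeta_i$ is affine with $w$-derivative $\pm\varepsilon^{1-i}\ne0$. Hence there is a short closed segment on which $\zeta_j$ has sign $s_j$ for all $j\le\ell$ other than $i$, while $\zeta_i$ has opposite signs at the two ends. Fix one such segment for each of the $\ell2^{\ell-1}$ choices of $i$ and $(s_j)_{j\ne i}$. Choose $B$ so that they all lie in $U=\{u,v,w>-B\}$.

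**A network of width four.** Layer $j$ has one folding neuron with output $r_j$ and three carriers with output vector $\gamma_j$. We arrange that, on $U$, the folding neuron has preactivation $-\zeta_j$ and

$$
\gamma_j=P_j(u,v,\zeta_j)^T+b_j,
$$

where $P_j$ is invertible and its third column $p_j$ is nonnegative. In the first layer, take $r_1=\rho(-w)$ and $\gamma_1=\rho\bigl((u,v,w)^T+B\mathbf 1\bigr)$.

Suppose layer $j$ has been built. On $U$, the quantities $u$, $v$, $\zeta_j$ and $|\zeta_j|=\zeta_j+2r_j$ are affine functions of its outputs. So is $-\zeta_{j+1}$, and this defines the next folding neuron.

Let $Q=I+\mathbf 1\mathbf 1^T$, an invertible matrix with positive entries. Give the next carriers the preactivations

$$
Q(\gamma_j+2r_jp_j)+\mathbf 1.
$$

Their weights and biases are strictly positive, since $p_j$ is nonnegative and nonzero. Their inputs are nonnegative, so they are active everywhere. On $U$,

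$$
\gamma_{j+1}=QP_j\,(u,\ v,\ a_j+\varepsilon\zeta_{j+1})^T+Qb_j+\mathbf 1.
$$

This is an invertible affine function of $(u,v,\zeta_{j+1})$ with $p_{j+1}=\varepsilon Qp_j\ge0$, as required.

**Counting after perturbation.** Perturb all parameters by a sufficiently small amount. The carriers after the first layer keep positive weights and biases, so they remain active on all of $\mathbb R^d$ and divide no region. Each of the other $\ell+3$ neurons at most doubles the number of regions. Hence $N_d\le2^{\ell+3}$.

On each chosen segment, compactness ensures that every neuron except the $i$th folding neuron keeps its nonzero sign. The preactivation of that neuron is therefore affine near the segment, and it still has opposite signs at the ends. So the segment crosses a $(d-1)$-cell. Different segments give different sign sequences for this cell, whence $N_{d-1}\ge\ell2^{\ell-1}$. We conclude that $2N_{d-1}/N_d\ge\ell/8$. $\square$

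### Proof of Lemma 3.5

Call the $(k-1)$-cells *walls*. Suppose there are $R$ regions and $W$ walls. Each wall is a face of two regions, so we must show $W\le kR$. We use induction on $k$.

**Base Case.** If $k=0$, there are no walls.

**Inductive Step.** Start from $R=1$, $W=0$, and insert the distinct hyperplanes one at a time. When $H$ is inserted, the earlier hyperplanes induce an arrangement in $H$ with $R'$ regions and $W'\le(k-1)R'$ walls.

Each of these $R'$ regions is a new wall and splits one old region. Each old wall split by $H$ meets it in a different wall of the induced arrangement. Thus $R$ increases by $R'$, while $W$ increases by at most $R'+W'\le kR'$. $\square$

### Proof of Theorem 3.4

Fix $s\in\{-1,0,1\}^n$, and put

$$
A=\{i:s_i=1\},\qquad Z=\{i:s_i=0\},\qquad L_s=\{x:z_i^A(x)=0\text{ for all }i\in Z\}.
$$

In a masked network, the incoming and outgoing sign changes at a neuron cancel. The masked preactivations of $f^\sigma$ are therefore $\sigma_iz_i^A$. By (1), the points with sequence $s$ in $f^\sigma$ form the set

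$$
\{x\in L_s:\ \operatorname{sgn}z_i^A(x)=\sigma_is_i\ \text{ for all }i\notin Z\}. \tag{8}
$$

If $L_s$ is empty, or some $z_i^A$ with $i\notin Z$ vanishes identically on it, then (8) is empty for every $\sigma$.

Otherwise, the affine functions $z_i^A$ with $i\notin Z$ define a hyperplane arrangement in $L_s$ that does not depend on $\sigma$. As $\sigma$ varies, $(\sigma_is_i)_{i\notin Z}$ runs through every vector of nonzero signs exactly $2^{|Z|}$ times. The nonempty sets (8) are thus the regions of this arrangement, each repeated $2^{|Z|}$ times. They have dimension $\dim L_s$ and, by Lemma 3.5, at most $2\dim L_s$ faces on average. Summing over all $s$ with $\dim L_s=k$ proves the inequality.

If the distribution of $f$ is invariant under sign flips, take expectations and divide by $2^n$ to obtain $\mathbb EF_k\le2k\,\mathbb EN_k$. $\square$

### Proof of Theorem 3.6

With one hidden layer, every $f^\sigma$ has the same cells as $f$, so Theorem 3.4 gives (2). A 1-cell has at most two endpoints, which settles $k=1$.

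It remains to treat $k=d=2$. Insert the neurons in order, starting from $N_2=1$ and $F_2=0$. Each new preactivation is affine on each existing region, so it either leaves that convex polygon whole or splits it along a line. A split adds one region. It adds at most four to $F_2$, because the new side is counted twice and at most two old sides are divided. Hence $F_2\le4N_2$ throughout. $\square$
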